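# Complexity of the Cauchy subproblem in projected gradient trust-region methods for nonlinear systems with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected gradient trust-region methods for convex constrained equations replace the Levenberg-Marquardt subproblem by a minimization along the projected gradient path. This paper studies the cost of that one-dimensional problem. Let the model Hessian have its spectrum in $[m,L]$, with $\kappa=L/m\ge2$, and let the step size be at most $\Gamma$. The worst-case number of projections needed to obtain the best decrease on the path within a factor $1+\varepsilon$ has the exact order $\kappa^{3/2}\varepsilon^{-1}\sqrt{\log(2m\Gamma)}$, provided that $\varepsilon$ is at most a small multiple of $\kappa$, $1\le\log_2(2m\Gamma)\le\kappa^3/\varepsilon^2$, and the step $1/L$ lies in the trust region. On polytopes with an inactive trust region, the factor $\kappa$ achieved by the step $1/L$ is optimal up to a constant among polynomial algorithms unless P = NP, and the exponent $3/2$ is optimal under the strong exponential time hypothesis.

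*MR Subject Classification:* 90C30, 90C60, 65K05.
*Keywords:* Nonlinear equation, trust region method, projected gradient path, Cauchy point, complexity.

## §1 Introduction

Let $\Omega\subseteq\mathbb R^n$ be closed and convex and let $F$ be continuously differentiable. A common approach to the system
$$F(x)=0,\qquad x\in\Omega, \tag{1}$$
is to reduce $f=\frac12\|F\|^2$ by means of the Levenberg-Marquardt subproblem
$$\min\ q_k(d)=\tfrac12\|F(x_k)+H_kd\|^2+\mu_k\|d\|^2\qquad\text{s.t. } x_k+d\in\Omega, \tag{2}$$
where $x_k\in\Omega$, $\mu_k>0$, and we take $H_k=F'(x_k)$. Jia and Zhu [8] restrict this model to the path $d_k(\xi)=P_\Omega(x_k-\xi\nabla f(x_k))-x_k$, $\xi\ge0$, where $P_\Omega$ is the Euclidean projection. This gives the Cauchy subproblem
$$(S_k)\qquad \min\ q_k(d_k(\xi))\qquad\text{s.t. } \|d_k(\xi)\|\le\Delta .$$
Like Toint [17] and Burke, Moré and Toraldo [3], they then accept any step size giving sufficient decrease. Such a step may lose a factor of the order of the condition number $\kappa$ of the model. Since $(S_k)$ has one unknown and a convex quadratic model, it is natural to ask what it costs to do better.

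Exact searches along the path go back at least to McCormick and Tapia [12]. On a polytope the path is piecewise linear. It can be traced efficiently on cubes and simplices [6] and on weighted $\ell_1$ balls [2], but it may have exponentially many pieces, as the dual of the Lasso example of Mairal and Yu [11] shows. Recently, Wei, Zhu and Xia [18] compared the fixed step with all feasible steps that are no longer than itself, whereas $(S_k)$ also admits longer steps.

The closest complexity results that we know concern other one-parameter problems. Ndiaye et al. [13] construct grids with guaranteed accuracy for regularization paths. Sugishita and Carvalho [16] prove that bilevel linear programming with one upper-level variable is NP-complete. Sharma [15] proves the same for attaining zero validation loss on a Lasso path. In both hardness results the objective may be chosen independently of the path, and no dependence on a condition number is obtained. In $(S_k)$ the path is generated by the gradient of the objective itself, and this limits how bad a fixed step can be.

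We show that $(S_k)$ is in the worst case much harder than the $n$-dimensional problem (2). The accelerated projected gradient method obtains the optimal decrease in (2) within a factor $1+\varepsilon$ after $O(\sqrt\kappa\log(2+1/\varepsilon))$ projections [1, Theorem 10.42]. For $\kappa\ge2$ and $\varepsilon$ up to a small multiple of $\kappa$, the same accuracy in $(S_k)$ requires at least a constant times $\kappa^{3/2}/\varepsilon$ projections. This holds in dimension six, with an inactive trust region, and for randomized algorithms that may project arbitrary points. When the step size has an upper bound, we find the exact order in the range stated in the abstract. For polytopes given by inequalities we prove that a factor of a small constant times $\kappa$ is NP-hard to achieve, and that the exponent $3/2$ is optimal under the strong exponential time hypothesis (SETH).

Section 2 states the problem precisely and gives a bisection algorithm, whose complexity is bounded in Section 3. Section 4 contains the lower bound on the number of projections, and Section 5 treats polytopes.

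## §2 Algorithm

We fix an iteration and write
$$C=\Omega-x_k,\qquad g=\nabla f(x_k),\qquad B=H_k^TH_k+2\mu_kI .$$
Thus $0\in C$. Numbers $0<m\le L$ with $mI\preceq B\preceq LI$ are given, and $\kappa=L/m$. The model decrease, the path and the decrease along the path are
$$\Phi(d)=-g^Td-\tfrac12d^TBd,\qquad d(\xi)=P_C(-\xi g),\qquad \phi(\xi)=\Phi(d(\xi)).$$
Let $\Delta\in(0,\infty]$. Since step sizes are usually truncated, we also allow a bound $\Gamma\in[1/m,\infty]$. Problem $(S_k)$ itself is the case $\Gamma=\infty$.

**Definition 2.1.** A step size $\xi\ge0$ is *admissible* if $\xi\le\Gamma$ and $\|d(\xi)\|\le\Delta$. Let $\phi^*$ be the supremum of $\phi$ over the admissible step sizes. For $\varepsilon>0$, an admissible $\xi$ is an *$\varepsilon$-solution* if $\phi^*\le(1+\varepsilon)\phi(\xi)$.

Note that $\varepsilon$ may be large. Throughout we put
$$M=\kappa^{3/2}/\varepsilon,\qquad T=\log_2(2m\Gamma)\ge1,\qquad h(\xi)=-g^Td(\xi),\qquad \rho(\xi)=\|d(\xi)\|,$$
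and $E[\xi,\eta]=(\eta-\xi)(h(\eta)-h(\xi))$. Recall that $p\in C$ equals $P_C(x)$ if and only if $\langle x-p,y-p\rangle\le0$ for all $y\in C$. The first lemma is due to Toint [17] and to Gafni and Bertsekas [5]; see also [4].

**Lemma 2.1.** *For $\xi>0$, $\rho(\xi)$ is nondecreasing and $\rho(\xi)/\xi$ is nonincreasing.*

**Lemma 2.2.** *For $0\le\xi<\eta$,*
$$\|d(\eta)-d(\xi)\|^2\le E[\xi,\eta], \tag{3}$$
$$\xi\,(h(\eta)-h(\xi))\le\langle d(\xi),d(\eta)-d(\xi)\rangle\le\tfrac12(\rho(\eta)^2-\rho(\xi)^2). \tag{4}$$
*In particular, $h$ is nondecreasing.*

*Proof.* The first inequality in (4) is the projection inequality at $d(\xi)$ tested with $d(\eta)$. Adding the inequality with $\xi$ and $\eta$ exchanged gives (3). The two sides of the second inequality in (4) differ by $\frac12\|d(\eta)-d(\xi)\|^2$. □

By (3), the values at the ends of an interval bound the movement of the path inside it. This leads to the following algorithm for $\Gamma<\infty$.

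**Initialization step**

Choose $\varepsilon\in(0,\kappa]$. Let $\xi_0=2^{-i_0}/L$, where $i_0\ge0$ is the least integer for which $\rho(\xi_0)\le\Delta$. Set
$$v=h(\xi_0)-\frac{\rho(\xi_0)^2}{2\xi_0},\qquad \theta=\frac\varepsilon5\sqrt{\frac{\xi_0v}{\kappa}},\qquad \bar\Delta=\min\Big\{\Delta,\sqrt{8\kappa v/m}\Big\}.$$
If $v=0$, return $\xi_0$.

**Main step**

1. Starting from $j=0$, while $\xi_j<\Gamma$ and $\rho(\xi_j)\le\bar\Delta$, set $\xi_{j+1}=\min\{2\xi_j,\Gamma\}$ and increase $j$. Let $J$ be the last index.
2. Form the intervals $\mathcal I_0=[0,\xi_0]$ and $\mathcal I_j=[\xi_{j-1},\xi_j]$, $1\le j\le J$.
3. While some interval $[\xi,\eta]$ has $E[\xi,\eta]>\theta^2$, replace it by its two halves.
4. Return an admissible endpoint with the largest value of $\phi$.

**Remark.** Every triple $(C,g,B)$ with $g\ne0$ and $B\succ0$ comes from a system (1), up to scaling. Indeed, multiplying $(g,B)$ or $(C,g)$ by a positive number only rescales $\xi$, $d$ and $\phi$. So we may assume $m=3$, write $B-2I=H^TH$, and take
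$$x_k=0,\qquad \Omega=C,\qquad F(x)=Hx+H(H^TH)^{-1}g .$$
The second scaling makes $\|F(0)\|$ so large that the rule $\mu_k=\min\{1,\mu\|F(x_k)\|\}$ of [8] gives $\mu_k=1$. Subtracting $\|x\|^2F(\bar x)/\|\bar x\|^2$ from $F$ makes any chosen $\bar x\in C\setminus\{0\}$ a solution without changing $(S_k)$. We therefore regard $(C,g,B)$ as the data.

## §3 Complexity analysis

Inequality (3) on $[0,\xi_0]$ and the bound $\xi_0\le1/L$ give
$$\rho(\xi_0)^2\le\xi_0h(\xi_0)\le2\xi_0v,\qquad v\le\phi(\xi_0). \tag{5}$$
If $v=0$, then $d(\xi)\equiv0$ by Lemma 2.1, and the algorithm is correct. The next lemma contains the standard guarantee for the fixed step and confines the useful part of the path.

**Lemma 3.1.** (1) *$\Phi(d)\le\kappa\,\phi(1/L)$ for all $d\in C$.*

(2) *If $\xi$ is admissible and $\phi(\xi)\ge0$, then $d(\xi)^TBd(\xi)\le8\kappa v$, and hence $\rho(\xi)\le\bar\Delta$.*

*Proof.* The point $d(1/L)$ maximizes $-g^Td-\frac L2\|d\|^2$ over $C$. The maximum $v_L$ satisfies $v_L\le\phi(1/L)$. For $d\in C$, the points $d/\kappa$ and $d/(2\kappa)$ lie in $C$, so
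$$\kappa v_L\ge-g^Td-\tfrac m2\|d\|^2\ge\Phi(d),\qquad 2\kappa v_L\ge-g^Td-\tfrac m4\|d\|^2\ge\Phi(d)+\tfrac14d^TBd .$$
This proves (1). It also proves (2) when $i_0=0$, since then $v=v_L$.

If $i_0\ge1$, every admissible $\xi$ satisfies $\xi<2\xi_0\le1/L$. By Lemma 2.1 and (5), $d(\xi)^TBd(\xi)\le4L\rho(\xi_0)^2\le8L\xi_0v\le4v$. □

**Lemma 3.2.** *If $v>0$, step 3 makes at most $4\sqrt{E(\mathcal I_j)}/\theta$ bisections inside $\mathcal I_j$.*

*Proof.* Let $X=\sqrt{E(\mathcal I_j)}/\theta$. At depth $l$ there are at most $2^l$ intervals, and their values of $E$ add up to at most $2^{-l}E(\mathcal I_j)$. Hence at most $\min\{2^l,2^{-l}X^2\}$ of them are bisected. The terms with $2^l\le X$ add up to at most $2X$, and so do the others. □

**Theorem 3.1.** *Let $0<\varepsilon\le\kappa$ and $1/m\le\Gamma<\infty$. The algorithm returns an $\varepsilon$-solution after at most*
$$1+i_0+\log_2\kappa+T+200M\sqrt T$$
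*projections.*

*Proof.* We may assume $v>0$. Let $\xi^*$ be an optimal admissible step size and $d^*=d(\xi^*)$. By Lemma 3.1(2), $\xi^*\le\xi_J$, so $\xi^*$ lies in a final interval $[\xi,\eta]$. Put $\zeta=\eta$ if $\eta\le\xi_0$, and $\zeta=\xi$ otherwise. Then $\zeta$ is admissible, and $\|d(\zeta)-d^*\|\le\theta$ by (3).

In the first case $h(\xi^*)\le h(\zeta)$. In the second case $\zeta\ge\xi_0$, so (4), Lemma 2.1 and (5) give
$$h(\xi^*)-h(\zeta)\le\theta\rho(\zeta)/\zeta\le\theta\sqrt{2v/\xi_0}.$$
Expanding the quadratic term about $d^*$ and using Lemma 3.1(2), we get
$$\phi^*-\phi(\zeta)\le\theta\sqrt{2v/\xi_0}+\theta\sqrt{8\kappa vL}+\tfrac12L\theta^2\le\varepsilon v\Big(\frac{\sqrt2}5+\frac{\sqrt8}5+\frac1{50}\Big)\le\varepsilon\phi(\xi_0).$$
Both $\zeta$ and $\xi_0$ compete in step 4, so the output is an $\varepsilon$-solution.

It remains to count projections. The initialization and step 1 use $1+i_0+J$ of them, and $J\le\log_2\kappa+T$. From (4), (5) and $\xi_j\le2\xi_{j-1}$,
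$$E(\mathcal I_0)\le2\xi_0v,\qquad E(\mathcal I_j)\le\tfrac12(\rho(\xi_j)^2-\rho(\xi_{j-1})^2)\quad(j\ge1). \tag{6}$$
If $i_0\ge1$, then $J=1$ and $E(\mathcal I_1)\le4\xi_0v$. Lemma 3.2 then allows at most $70\sqrt\kappa/\varepsilon$ bisections.

Let $i_0=0$. By (5), (6) and Lemma 2.1, $E(\mathcal I_j)\le2Lv\,\xi_j^2$ for all $j$. The $\xi_j$ that do not exceed $1/m$ add up to at most $3/m$. There are at most $2T$ other indices, and by (6) their values of $E$ add up to at most $\frac12\rho(\xi_J)^2\le2\bar\Delta^2\le16\kappa v/m$. The Cauchy-Schwarz inequality yields
$$\sum_j\sqrt{E(\mathcal I_j)}\le\big(3\sqrt2+4\sqrt{2T}\big)\sqrt{\kappa v/m}\le10\sqrt{T\kappa v/m}=50\,\theta M\sqrt T .$$
Lemma 3.2 completes the proof. □

## §4 Lower bound on the number of projections

We build instances in which $\phi$ is almost constant on a long arc, because its linear and quadratic terms cancel up to order $1/\kappa$. A sideways displacement of the path by $\delta$ changes $\phi$ by about $\sqrt\kappa\,\delta$, which is a relative change of $\kappa^{3/2}\delta$. The displacement can be hidden in many places. We make no attempt to optimize constants.

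Fix $\kappa>1$, $0<\delta\le\kappa^{-1/2}$, vectors $a,c\in\mathbb R^p$ of norm at most 1, and $c_0\in[0,1]$. Write $z$ for the last coordinate of $w\in\mathbb R^p$. For a closed convex set $G$ with $0\in G\subseteq\{w:0\le z\le\delta\}$, put
$$w(\xi)=P_G(\xi a),\qquad r(\xi)=c_0+c^Tw(\xi)-\tfrac12\|w(\xi)\|^2,$$
and let $z(\xi)$ be the last coordinate of $w(\xi)$. Thus $r$ measures the deviation of the path from a fixed sphere.

**Definition 4.1.** Such a set $G$ is *flat* if $z(\xi)\le\xi/2$ for $\xi\le\frac12$, $z(\xi)=0$ for $\xi\ge\frac12$, and $r(\xi)\le\delta^2$ for $\xi\ge1$. It has a *peak* at $\xi\ge1$ if $z(\xi)=\delta$ and $r(\xi)\ge-\delta^2$.

**Lemma 4.1.** *There is a rational absolute constant $\gamma>0$ with the following property. From $\kappa,\delta,a,c,c_0$ one can construct a rectangle $Q\subset\mathbb R^2$ containing $0$, a vector $g\in\mathbb R^{p+2}$, a matrix $B$ with $\frac1{12}I\preceq B\preceq\frac\kappa{12}I$, and a number $\bar\phi>0$, such that for every $G$ as above and $C=Q\times G$:*

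(1) *if $G$ is flat, then $\phi(\xi)\le\bar\phi$ for all $\xi\ge0$;*

(2) *if $G$ has a peak at $\xi$, then $\phi(\xi)>\big(1+\gamma\delta(\kappa-1)^2\kappa^{-1/2}\big)\bar\phi$.*

*For rational data the construction is rational and takes polynomial time.*

*Proof.* Write $d=(s,u,w)$ and $\tau=\min\{\xi,1\}$. On $[0,1]$ the map $w(\xi)$ is 1-Lipschitz and $\|w(\xi)\|\le1$. Derivatives below are taken almost everywhere.

*Case $\kappa\ge10^7$.* Let $\sigma$ be a power of 2 with $25\le\sigma\sqrt\kappa\le50$. Then $25\delta\le\sigma\le1/41$. Put
$$K=2(12-c_0+\sigma-41\sigma^2)/\sigma^2,\qquad\text{so that}\quad 22\le K\sigma^2\le25 .$$
Define $Q=[0,\sigma]\times[0,4]$, $-g=(1,4,a)$, $\bar\phi=41\sigma^2+\delta^2$, and
$$d^TBd=K(s-z)^2+\tfrac12u^2+\tfrac12u\,(a-c)^Tw+\|w\|^2 .$$
We have $|\frac12u(a-c)^Tw|\le\frac13u^2+\frac34\|w\|^2$ and $s^2\le2(s-z)^2+2\|w\|^2$. Therefore
$$\tfrac1{12}\|d\|^2\le d^TBd\le(2K+2)\|d\|^2\le51\sigma^{-2}\|d\|^2\le\tfrac\kappa{12}\|d\|^2 .$$

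The path is $(s,4\tau,w(\xi))$ with $s=\min\{\xi,\sigma\}$. Hence $\phi=s-\frac K2(s-z)^2+\chi$, where
$$\chi(\xi)=16\tau-4\tau^2+\langle(1-\tau)a+\tau c,w\rangle-\tfrac12\|w\|^2 .$$
Here $\chi(0)=0$, and on $[0,1]$
$$\chi'=16-8\xi+\langle c-a,w\rangle+\langle(1-\xi)a+\xi c-w,w'\rangle\in[4,20].$$
By the choice of $K$, for $\xi\ge\sigma$,
$$\phi(\xi)=41\sigma^2+[\chi(\xi)-12+c_0]+\tfrac K2z(2\sigma-z). \tag{7}$$
The bracket equals $r(\xi)$ for $\xi\ge1$, and is at most $r(1)-4(1-\xi)$ for $\xi\le1$.

Let $G$ be flat. For $\xi\le\sigma$,
$$\phi(\xi)\le21\xi-K\xi^2/8\le882/K<41\sigma^2 .$$
For $\sigma\le\xi\le\frac12$, the bracket in (7) is at most $\delta^2-2$ and the last term is at most $K\sigma\delta\le1$. For $\xi\ge\frac12$, the bracket is at most $\delta^2$ and the last term vanishes. This proves (1).

At a peak, (7) gives $\phi-\bar\phi\ge11\delta/\sigma-2\delta^2\ge10\delta/\sigma$. Since $\bar\phi<42\sigma^2$,
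$$\phi/\bar\phi-1>\delta/(5\sigma^3)\ge10^{-6}\delta\kappa^{3/2},$$
which proves (2) for any $\gamma\le10^{-6}$.

*Case $\kappa<10^7$.* Put $\kappa'=\min\{\kappa,2\}$, $b=(\kappa'+1)/24\le\frac18$, $U=72/(\kappa'-1)$, and $c'=bc+(0,\dots,0,1)$. Define $Q=[0,U]^2$, $-g=(0,U,a)$, and
$$d^TBd=b\|d\|^2+\frac{2u}U(a-c')^Tw .$$
The eigenvalues of $B$ lie in $[b-3/U,\,b+3/U]=[1/12,\kappa'/12]$. Now
$$\phi(\xi)=U^2(\tau-\tfrac b2\tau^2)+\langle(1-\tau)a+\tau c',w\rangle-\tfrac b2\|w\|^2 ,$$
and $\phi'\ge\frac78U^2-6>0$ on $[0,1]$. For $\xi\ge1$,
$$\phi(\xi)=\bar\phi+b(r(\xi)-\delta^2)+z(\xi),\qquad\text{where}\quad\bar\phi=U^2(1-\tfrac b2)-bc_0+b\delta^2\in(0,U^2).$$
This proves (1). At a peak $\phi-\bar\phi\ge\frac34\delta$, so $\phi/\bar\phi-1>\delta(\kappa'-1)^2/6912$. Since $(\kappa-1)^2\kappa^{-1/2}\le10^{11}(\kappa'-1)^2$, statement (2) holds for a small absolute $\gamma$. □

Next we need a projection path that moves slowly on a sphere over a long range of step sizes. Let $S\ge2$ and $\beta=1/(12S)$. For $0\le t\le S$ define $y(t)\in\mathbb R^3$ by
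$$y_1=\tfrac12+\beta(1-e^{-t}),\qquad y_2=\beta t,\qquad \|y\|^2=\tfrac12+2\beta t,\qquad y_3>0 . \tag{8}$$
Let $D$ be the convex hull of this curve and the origin, and introduce the affine functions
$$f_t(y)=\langle(e^t,0,0)-y(t),\ y(t)-y\rangle .$$

**Lemma 4.2.** *The curve (8) is well defined. For $t,t'\in[0,S]$,*
$$f_t(y(t'))\ge\tfrac\beta6\min\{|t-t'|,|t-t'|^2\},\qquad f_t(0)\ge t/3 .$$
*Moreover, $P_D(\xi,0,0)=y(\min\{\ln\xi,S\})$ for $\xi\ge1$.*

*Proof.* Since $y_2\le\frac1{12}$ and $y_1\le\frac12+y_2$, we have $y_3^2\ge\frac14+y_2-2y_2^2\ge\frac14$. Also $y_3\dot y_3=\beta(1-y_1e^{-t}-y_2)\in[0,\beta]$. Hence $\|\dot y\|^2\le6\beta^2$.

Put $\tau=t'-t$. The elementary inequality $\tau-1+e^{-\tau}\ge\tau^2/(2+|\tau|)$ and the bound $3\beta\le1/(4+2|\tau|)$ give
$$f_t(y(t'))=\beta(\tau-1+e^{-\tau})-\tfrac12\|y(t')-y(t)\|^2\ge\frac{\beta\tau^2}{2+|\tau|}-3\beta^2\tau^2\ge\frac{\beta\tau^2}{4+2|\tau|}.$$
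This implies the first estimate. The second follows from $f_t(0)=e^ty_1-\frac12-2\beta t\ge(\frac12-2\beta)t$.

Thus $f_t\ge0$ on $D$, which means that $y(t)=P_D(e^t,0,0)$. As $y(S)$ maximizes the first coordinate over $D$, it remains the projection for $\xi>e^S$. □

We can now prove the main result of this section. Its last step is the usual indistinguishability argument of oracle complexity [14].

**Theorem 4.1.** *There is an absolute constant $\gamma_1>0$ with the following property. Let $\kappa=L/m\ge2$, $0<\varepsilon\le\gamma_1\kappa$ and $1/m\le\Gamma\le\infty$. Then there are $g\in\mathbb R^6$, a matrix $B$ with $mI\preceq B\preceq LI$, and a finite family of compact convex sets $C\ni0$, such that the following holds when $\Delta$ exceeds their diameters.*

*Suppose that a randomized algorithm accesses $C$ only by projecting points of its choice, and returns an $\varepsilon$-solution with probability at least $\frac12$ for each set in the family. Then in the worst case it uses at least*
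$$\gamma_1\min\{M\sqrt T,\ M^2\}$$
*projections.*

*Proof.* By scaling we may take $m=1/12$, so that $\ln\Gamma\ge\max\{2,T/2\}$. Put
$$S=\min\{\ln\Gamma,M^2\},\qquad \delta=4/(\gamma M).$$
Note that $M\ge\sqrt\kappa/\gamma_1$. For small $\gamma_1$ we therefore have $S\ge2$ and $\delta\le\kappa^{-1/2}$. Also $\gamma\delta(\kappa-1)^2\kappa^{-1/2}\ge\varepsilon$, because $\kappa\ge2$.

Apply Lemma 4.1 with $p=4$, $a=(1,0,0,0)$, $c=(0,1,0,0)$ and $c_0=\frac14$. By Lemma 4.2 the set $G_0=D\times[0,\delta]$ is flat, since $z(\xi)\equiv0$ and $r(\xi)=0$ for $\xi\ge1$.

Let $\omega=\max\{12\delta\sqrt S,\,144S\delta^2\}$ and
$$N=\Big\lfloor\frac S{2\omega}\Big\rfloor=\Big\lfloor\min\Big\{\frac{\gamma M\sqrt S}{96},\frac{\gamma^2M^2}{4608}\Big\}\Big\rfloor . \tag{9}$$
For $1\le i\le N$ put $t_i=(2i-1)\omega$, and cut $G_0$ by one half-space:
$$G_i=\{(y,z)\in G_0:\ f_{t_i}(y)\ge\delta(\delta-z)\}.$$
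This set contains $0$, because $f_{t_i}(0)\ge\omega/3\ge2\delta^2$. It also contains $w_i=(y(t_i),\delta)$. The added inequality is exactly $\langle e^{t_i}a-w_i,\,w-w_i\rangle\le0$, so $P_{G_i}(e^{t_i}a)=w_i$. At this point $r=-\delta^2/2$. Hence $G_i$ has a peak at $e^{t_i}\le\Gamma$. By Lemma 4.1, every $\varepsilon$-solution for $C_i=Q\times G_i$ has $\phi>\bar\phi$.

The removed parts $G_0\setminus G_i$ are pairwise disjoint. Indeed, for $i\ne j$ every $t'$ is at distance at least $\omega$ from $t_i$ or from $t_j$, and $\frac\beta6\min\{\omega,\omega^2\}\ge2\delta^2$. By Lemma 4.2, $f_{t_i}+f_{t_j}\ge2\delta^2$ on the curve and at the origin, hence on $D$. But $f_{t_i}(y)<\delta^2$ for every $(y,z)\in G_0\setminus G_i$.

Suppose that the algorithm uses at most $k$ projections. Fix its random choices and run it on $C_0=Q\times G_0$. Consider the answers it receives, together with $P_{C_0}(-\hat\xi g)$, where $\hat\xi$ is its output. For all but at most $k+1$ indices $i$, all these points lie in $C_i$, and so they are also the projections onto $C_i$. For such $i$ the run on $C_i$ is identical and gives $\phi(\hat\xi)\le\bar\phi$, so it fails.

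Averaging over $i$ and the random choices gives $(k+1)/N\ge\frac12$. By (9), the assertion follows for the family $C_0,\dots,C_N$ when $\gamma_1$ is small enough. □

Theorems 3.1 and 4.1 together give the exact order.

**Theorem 4.2.** *Let $\kappa\ge2$, $0<\varepsilon\le\gamma_1\kappa$ and $1\le T\le M^2$. Over all instances with $\|d(1/L)\|\le\Delta$, the worst-case number of projections needed to find an $\varepsilon$-solution is*
$$\Theta\Big(\frac{\kappa^{3/2}}{\varepsilon}\sqrt{\log(2m\Gamma)}\Big),$$
*with absolute constants, for both deterministic and randomized algorithms.*

*Proof.* Here $i_0=0$, $T\le M\sqrt T\le M^2$, and $1+\log_2\kappa=O(M)$. □

## §5 Properties of the polyhedral case

We now show that the difficulty remains when the constraints are known explicitly. In this section $C=\{d:Ad\le b\}$ is bounded, $\Gamma=\infty$, and $A,b,g,B,m,L,\varepsilon$ and $\Delta$ (if finite) are rational inputs. An algorithm must return a step size together with its value of $\phi$. We write poly for a polynomial in the length of the input.

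**Theorem 5.1.** *For $0<\varepsilon\le\kappa$, an $\varepsilon$-solution can be computed in time $\kappa^{3/2}\varepsilon^{-1}\cdot\mathrm{poly}$.*

*Proof.* For each set $\mathcal A$ of rows, consider the polyhedron of all $(\xi,d,\lambda)$ with
$$\xi\ge0,\quad\lambda\ge0,\quad Ad\le b,\quad A_{\mathcal A}d=b_{\mathcal A},\quad d+\xi g+A_{\mathcal A}^T\lambda=0 .$$
Its projection on the $\xi$-axis is an interval whose finite endpoints have polynomial length. On this interval $d(\xi)$ has a convex graph, so it is affine. These finitely many intervals cover $[0,\infty)$. One of them is unbounded, and $d(\xi)$ is constant on it because $C$ is bounded.

We may therefore replace $\Gamma$ by a number $2^{\mathrm{poly}}\ge1/m$ and apply Theorem 3.1 with $T$ polynomial. The number $i_0$ is polynomial since $\rho(\xi)\le\xi\|g\|$, and the bisection depth is polynomial by the proof of Lemma 3.2. After squaring, all tests are rational. Each projection is a convex quadratic program, which can be solved exactly in polynomial time [10]. □

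For the converse we encode a formula in a peak. Encoding assignments by iterating a piecewise linear map is also the idea of [16]. Our polytope is built on a deformed cube in the spirit of [9], and the last part of the proof uses the sawtooth expansion of $x^2$, familiar from [19]. Here the path must in addition stay near a sphere, and the peak must have height $2^{-\nu}$ up to a polynomial factor, where $\nu$ is the number of variables.

**Lemma 5.1.** *From a CNF formula with $\nu\ge5$ variables one can construct in polynomial time a rational polytope $G\subset\mathbb R^{2\nu+3}$ and rational vectors $a,c$ of norm at most 1 such that, with*
$$c_0=0,\qquad \delta=\frac{2^{-\nu}}{200(\nu+2)^2},$$
*$G$ is flat if the formula is unsatisfiable, and has a peak at some $\xi\in[1,5]$ if it is satisfiable.*

*Proof.* We may assume that no clause contains a variable twice. Put $R=10(\nu+2)$ and use the coordinates $w=(t,y_0,\dots,y_{2\nu},z)$. Write $y_{-1}=t/R$ and
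$$\ell_j^+=y_{j-1}-y_j,\qquad \ell_j^-=2^{1-j}-y_{j-1}-y_j\qquad(0\le j\le2\nu).$$
The *value* of a clause is the sum of $\ell_j^+$ over its unnegated variables and of $\ell_j^-$ over its negated variables, $1\le j\le\nu$. Define $\tilde G$ by
$$y_j,\ \ell_j^+,\ \ell_j^-\ge0\quad(0\le j\le2\nu),\qquad 0\le z\le2^{-\nu},\qquad z\le\text{the value of each clause}.$$
Then $0\in\tilde G$, and $0\le y_j\le2^{-j}$ on $\tilde G$ for $j\ge-1$. Let
$$\tilde a=(R/2,a_0,\dots,a_{2\nu},2^{-\nu}),\qquad a_j=(2\nu+4)(2\nu+1-j)2^{-j},$$
so that $a_j-\sum_{i>j}a_i\ge(2\nu+4)2^{-j}$. The point $\tilde w(\xi)=P_{\tilde G}(\xi\tilde a)$ maximizes $W=\xi\tilde a^Tw-\frac12\|w\|^2$ over $\tilde G$.

We first show that, for $\xi\ge\frac12$, the point $\tilde w(\xi)$ satisfies
$$y_j=\min\{y_{j-1},\,2^{1-j}-y_{j-1}\}\qquad(0\le j\le2\nu). \tag{10}$$
Otherwise let $j$ be the largest index at which (10) fails, and let $\tau>0$ be the gap. Raise $y_j$ by $\tau$ and recompute the later $y_i$ from (10). Each of them moves by at most $\tau$. If $j\le\nu$, the clause values change by at most $2\nu\tau$, and we replace $z$ by $\max\{0,z-2\nu\tau\}$. If $j>\nu$, they do not change and we keep $z$. The new point is feasible, and $W$ increases by at least
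$$\xi\tau\Big(a_j-\sum_{i>j}a_i-2\nu2^{-j}\Big)-\tau\sum_{i=j}^{2\nu}2^{-i}>\tau\,(4\xi-2)\,2^{-j}\ge0 .$$
This contradiction proves (10).

By (10), $\ell_j^+\ell_j^-=0$. If $z>0$, every clause has positive value, so declaring variable $j$ true exactly when $\ell_j^+>0$ satisfies the formula. Hence, for an unsatisfiable formula, $z=0$ for all $\xi\ge\frac12$.

For $\xi\ge1$, $W$ increases with $z$ on $[0,2^{-\nu}]$, so $z$ is the minimum of $2^{-\nu}$ and the clause values. Together with (10), this defines a curve in $\tilde G$ parametrized by $t\in[0,2R]$, along which $\tilde w(\xi)$ maximizes $W$. On this curve each $y_j$ is $1/R$-Lipschitz and $z$ is $2\nu/R$-Lipschitz. For $1\le\xi\le5$ and almost all $t$, we obtain
$$\Big|\frac{dW}{dt}-\Big(\frac{\xi R}2-t\Big)\Big|\le\frac{5(2a_0+1)+3}R\le\frac{2R}5 .$$
Consequently $t\le R$ at $\xi=1$ and $t=2R$ at $\xi=5$. Since $y_0=2-t/R$ for $t\ge R$, continuity shows that $y_0$ takes every value in $[0,1]$ as $\xi$ runs through $[1,5]$.

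Given a satisfying assignment, put $y_\nu=2^{-\nu-1}$. For $j=\nu,\dots,1$, put $y_{j-1}=2^{1-j}-y_j$ if variable $j$ is true, and $y_{j-1}=y_j$ otherwise. By induction, $2^{-\nu-1}\le y_j\le2^{-j}-2^{-\nu-1}$. So these numbers obey (10), and each true literal contributes $2^{1-j}-2y_j\ge2^{-\nu}$ to its clause. When the path reaches this value of $y_0$, it therefore has $z=2^{-\nu}$.

It remains to find the sphere. Let $\pi_j=y_j(2^{-j}-y_j)$. Under (10), $\pi_{j-1}=2^{-j}y_j+\pi_j$, and hence
$$y_j^2=2^{-j}y_j-\sum_{i>j}2^{-i}y_i-\pi_{2\nu}\qquad(-1\le j\le2\nu).$$
Put $\tilde c=(R,\tilde c_0,\dots,\tilde c_{2\nu},0)$ with $\tilde c_i=(1-i-R^2)2^{-i-1}$. Adding these identities, with weight $R^2$ for $j=-1$, gives
$$\tilde c^Tw-\tfrac12\|w\|^2=\tfrac12(R^2+2\nu+1)\pi_{2\nu}-\tfrac12z^2 .$$
The right side has absolute value at most $4^{-\nu}$, since $0\le\pi_{2\nu}\le16^{-\nu}/4$ and $R^2+2\nu+1\le8\cdot4^\nu$ for $\nu\ge5$.

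Finally, $\|\tilde a\|\le R^2$ and $\|\tilde c\|\le2R^2$. Divide $\tilde G,\tilde a,\tilde c$ by $2R^2$ to obtain $G,a,c$. Then $|r(\xi)|\le\delta^2$ for $\xi\ge1$, and $z(\xi)\le\xi\|a\|\le\xi/2$ for all $\xi$. The lemma follows. □

We use the following consequence of SETH [7]: for no $\eta>0$ can satisfiability of CNF formulas with $\nu$ variables be decided in time $2^{(1-\eta)\nu}\cdot\mathrm{poly}$.

**Theorem 5.2.** *The following statements hold even if the trust region is inactive.*

(1) *It is NP-hard to compute an $\varepsilon$-solution with $\varepsilon=\gamma\kappa/4$.*

(2) *For every fixed rational $\kappa>1$, it is NP-hard to solve $(S_k)$ exactly.*

(3) *Assume SETH and let $0<\eta<1$. For no fixed $\varepsilon>0$ can an $\varepsilon$-solution be computed in time $\kappa^{3/2-\eta}\cdot\mathrm{poly}$. For no fixed rational $\kappa>1$ can it be computed in time $(1+1/\varepsilon)^{1-\eta}\cdot\mathrm{poly}$.*

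*Proof.* Apply Lemma 5.1 and then Lemma 4.1. Suppose that
$$\delta\le\kappa^{-1/2},\qquad \varepsilon\le\gamma\delta(\kappa-1)^2\kappa^{-1/2}. \tag{11}$$
Then an $\varepsilon$-solution has $\phi>\bar\phi$ if and only if the formula is satisfiable.

For (1), take $\kappa=\delta^{-2}$, which has polynomial length. Then (11) holds with $\varepsilon=\gamma\kappa/4$.

For fixed $\kappa$, take $\varepsilon=\gamma\delta(\kappa-1)^2/\kappa$. Then (11) holds for large $\nu$, and $1/\varepsilon=O(\nu^22^\nu)$. This proves (2) and the second part of (3).

For fixed $\varepsilon$, let $\kappa\ge2$ be the least integer with $\gamma\delta\kappa^{3/2}\ge4\varepsilon$. Then $\kappa^{3/2}=O(1/\delta)=O(\nu^22^\nu)$, and (11) holds for large $\nu$. A running time $\kappa^{3/2-\eta}\cdot\mathrm{poly}$ would decide satisfiability in time $2^{(1-2\eta/3)\nu}\cdot\mathrm{poly}$. □

The peaks occur at $\xi\le5<1/m$, so Theorem 5.2 also holds under any bound $\Gamma\ge1/m$. The restriction $\kappa>1$ in (2) is necessary, since for $\kappa=1$ the step $1/L$ is optimal by Lemma 3.1(1).

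Thus, on a polytope with an inactive trust region, problem (2) can be solved exactly in polynomial time. For its restriction $(S_k)$, no polynomial algorithm improves the factor $\kappa$ of the fixed step by more than a constant unless P = NP. For general convex sets we have not determined the exact number of projections when $T>M^2$, which includes $\Gamma=\infty$. In that range Theorem 4.1 gives the lower bound $\gamma_1\kappa^3/\varepsilon^2$.
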